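# The Least Overcharge of Exactly Optimal Congestion Pricing in General Topology Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the congestion control game of Alpcan and Başar, each user pays the whole cost of every link on its route. The Nash equilibrium then solves the system problem, but a link with $n$ users collects its cost $n$ times. We determine, up to constant factors, how much overcharge is unavoidable if the equilibrium must remain exactly optimal and each link must recover its cost from its own users, knowing only their rates. For every convex link cost, we construct a tariff that leaves the equilibria and the gradient algorithm unchanged. Its overcharge is $O(1/\ln n)$ times the surplus of the link, measured at a load larger by the factor $1+n^{-1/2}$. The tariff may include an entry fee. If each fee is limited to $K/n$ times that surplus, the best worst-case factor is of order $1/\ln(2+\min\{K,n\})$ for large $n$. For the M/M/1 cost proposed for ad hoc networks, with unrestricted measurable fees and no enlargement of the load, the best factor is of order $1/n$. As a byproduct, the optimal efficiency ratio of Groves mechanisms without deficit for the public project problem is $1-\Theta(1/\ln n)$.

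## 1 Introduction

Congestion prices are meant to lead selfish users to the rates that maximize total utility minus total link cost. Marginal cost prices do so when users ignore their own effect on the price [2]. Alpcan and Başar [1] showed that the same optimum is reached by users who anticipate this effect, provided that each is charged the entire cost of every link it uses. Their scheme needs no bids and works on any topology.

The system problem, however, counts the cost of a link once, whereas the users pay it once each. If payments are made in anything that users value, the excess is a loss to them, and it can exceed the whole benefit of the network. Returning the excess in equal shares changes the incentives and moves the equilibrium. This leaves a question at the center of the framework of [1]: how much of the optimal welfare can the users keep?

Several studies give up exact optimality. Ref. [3] bounds the efficiency loss of a single-price mechanism, and Refs. [4, 5, 6] do so for average, serial and related cost sharing rules. Others enlarge the messages that users send [7].

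The closest work is that of Moulin [8]. For a single resource, he characterizes the rules with optimal equilibria and shows that they can balance the budget exactly if and only if the cost is a polynomial of degree less than $n$. His residual rule wastes at most the fraction $\min\{2/\log n,1\}$ of the surplus when the cost is totally monotone, meaning that all its derivatives are nonnegative. He also treats power and analytic costs, and finds that the asymptotic guarantees of the rule are lost without smoothness. Ref. [9] takes up Moulin's conjectures on the serial rule and on participation and ranking under the residual rule. In the related theory of redistribution, optimal rebates are known for auctions of identical objects [13, 14]. For the public project problem [15], Ref. [16] obtains an efficiency ratio $(n+1)/2n$, and a ratio tending to one when valuations are rational with bounded denominators.

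In this paper we treat all convex costs and all tariffs with an optimal equilibrium. We prove three results.

1. For every convex cost, the overcharge can be held to $O(1/\ln n)$ times the link surplus at a slightly enlarged load. Some enlargement is necessary. For differentiable costs whose surplus satisfies a doubling condition, users keep the fraction $1-O(1/\ln n)$ of the optimal welfare on every network with at least $n$ users on each shared link.
2. This rate cannot be improved in the worst case. We also find the exact order of the trade-off between overcharge and entry fees. In particular, if a user who sends nothing may not be charged, a cost with a corner well below capacity has overcharge bounded away from zero.
3. For the M/M/1 cost of [1], with unrestricted measurable fees, the optimal rate is $\Theta(1/n)$, against the bound $2/\log n$ of [8].

The results are asymptotic, and we have not optimized the constants.

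The construction starts from Bailey's idea [12] of computing each user's rebate from the other users' data. We view the design of rebates as deconvolution by the empirical distribution of the rates, and solve it with Landweber's iteration [17]. The key fact is that rates are nonnegative, so the Fourier transform of their distribution cannot be small on a large set. The weight that measures this set is $\omega^{-2}$, which is also the spectrum of a corner. The lower bound uses very smooth rate distributions, as do the logarithmic lower bounds of statistical deconvolution [19].

Section 2 gives the model, and Section 3 identifies the admissible tariffs. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws the consequences for the system problem, Section 7 treats ad hoc networks, and Section 8 concludes.

## 2 The Model

There are finitely many links and users. User $i$ sends a flow $x_i\ge0$ on a fixed route $R_i$. Link $l$ has load $y_l=\sum_{i:\,l\in R_i}x_i$ and capacity $C_l\in(0,\infty]$. A rate vector is feasible if $y_l<C_l$ for all $l$. We use the following assumptions.

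**A1.** The link cost $F_l:[0,C_l)\to[0,\infty)$ is convex and nondecreasing, with $F_l(0)=0$.

**A2.** The utility $U_i$ is concave and differentiable on $[0,\infty)$, with $U_i(0)=0$.

**A3.** Each $F_l$ is differentiable.

A3 is needed only for statements about equilibria. The system problem is to maximize
$$W(\mathbf x)=\sum_iU_i(x_i)-\sum_lF_l(y_l)$$
over feasible vectors. We denote the optimal value by $W^*$.

A *tariff* at link $l$ assigns to each of its users a real charge $P_{il}$ that depends on the rates through $l$. It may depend on $F_l$ and on the number of users of $l$, but not on the utilities. A link makes no transfers to users whose routes avoid it. User $i$ minimizes
$$J_i(\mathbf x)=\sum_{l\in R_i}P_{il}(\mathbf x)-U_i(x_i).$$
A Nash equilibrium (NE) is a feasible vector at which no user has a profitable feasible deviation. The tariff of [1] is $P_{il}=F_l(y_l)$, up to a constant.

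Most of the analysis concerns one link with $n\ge2$ users, and we then drop the index $l$. We write $y_{-i}=y-x_i$ and $t_+=\max\{t,0\}$. The vector $\mathbf x^I$ is obtained from $\mathbf x$ by setting the coordinates in $I$ to zero, and $\mathbf x^i=\mathbf x^{\{i\}}$. The *overcharge* is
$$\Delta(\mathbf x)=\sum_iP_i(\mathbf x)-F(y).$$
The link recovers its cost when $\Delta\ge0$.

Let $F'$ be the right derivative. We compare $\Delta$ with the *surplus* $S(y)=yF'(y)-F(y)$. This is the optimal welfare of the link when all users have the linear utility $F'(y)x_i$. By convexity,
$$F(y)=F'(0)y+\int_{(0,C)}(y-b)_+\,dF'(b),\qquad S(y)=\int_{(0,y]}b\,dF'(b).\tag{2.1}$$
Thus $S$ is nonnegative and nondecreasing. We put $S(y)=\infty$ for $y\ge C$, and regard a bound involving this value as void.

## 3 Tariffs with an Optimal Nash Equilibrium

By analogy with [10], we call a tariff a *Groves tariff* if
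$$P_i(\mathbf x)=F(y)-F(y_{-i})+e_i(\mathbf x_{-i})\tag{3.1}$$
for some functions $e_i$ of the other users' rates. The value $e_i$ is what user $i$ pays if it sends nothing. We call it the *entry fee*; a negative fee is a rebate. At an NE, $J_i$ is at most the sum of the entry fees on $R_i$, so nonpositive fees guarantee voluntary participation.

The following characterization is essentially that of [8], in the tradition of [11]. We include the short proof.

**Proposition 3.1.** *Assume A1–A3.*

*(a) If all links use Groves tariffs, the NE are exactly the maximizers of $W$, and $\partial J_i/\partial x_i=-\partial W/\partial x_i$.*

*(b) Suppose a tariff on one link makes the maximizer of $W$ an NE for all strictly concave utilities for which it exists. Then it is a Groves tariff.*

*Proof.* (a) The sum $J_i+W$ does not depend on $x_i$. Since $W$ is concave and differentiable, and the capacity constraints are strict, coordinatewise maximizers are global maximizers.

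(b) Fix a feasible $\mathbf x$ and $\eta>0$. For the utilities $U_j(z)=F'(y)z+\eta(2x_jz-z^2)$, the maximizer is $\mathbf x$. Hence
$$P_i(z,\mathbf x_{-i})-P_i(\mathbf x)\ge F'(y)(z-x_i)-\eta(z-x_i)^2.$$
Let $\eta\to0$. Then $P_i(\cdot,\mathbf x_{-i})$ has the subgradient $F'(x_i+y_{-i})$ at every $x_i$, so it differs from $F(\cdot+y_{-i})$ by a constant. □

All Groves tariffs therefore have the same equilibria and the same gradient algorithm $\dot x_i=-\partial J_i/\partial x_i$. The existence, uniqueness and stability results of [1] apply to each of them, under the hypotheses made there on costs and utilities. Only the fees remain to be chosen. For (3.1),
$$\Delta=\Pi+\sum_ie_i,\qquad \Pi(\mathbf x):=(n-1)F(y)-\sum_iF(y_{-i}).\tag{3.2}$$
For $y>0$, convexity gives $x_iF(y)/y\le F(y)-F(y_{-i})\le x_iF'(y)$. Summing over $i$ yields
$$0\le\Pi(\mathbf x)\le S(y).\tag{3.3}$$
Zero fees thus waste at most the whole surplus.

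The function $H=(n-1)F(y)-\Delta$ is a sum of terms that each omit one variable. Every function with this property satisfies
$$\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}H(\mathbf x^I)=0.\tag{3.4}$$

**Remark 3.2.** No bound $|\Delta|\le\varepsilon S(y)$ with $\varepsilon<1$ can hold for all convex costs. For $F(y)=(y-1)_+$, such a bound forces $\Delta=0$ when $y<1$. Take all $x_i=z$, with $1/n<z<1/(n-1)$. Then (3.4) gives $\Delta(\mathbf x)=(n-1)(nz-1)$, which tends to $1=S(y)$ as $z\uparrow1/(n-1)$. For this reason we measure the surplus at a slightly larger load.

## 4 A Tariff with Vanishing Overcharge

Define
$$\sigma=1+n^{-1/2},\qquad \Lambda(n,K)=\ln\bigl(2+\min\{K,n\}\bigr).$$

**Theorem 4.1.** *There is an absolute constant $B_0$ with the following property. For every $n\ge2$, every $K\in[0,\infty)$ and every $F$ satisfying A1, some Groves tariff satisfies, at all feasible $\mathbf x$,*
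$$0\le\Delta(\mathbf x)\le\frac{B_0}{\Lambda(n,K)}\,S(\sigma y),\qquad |e_i(\mathbf x_{-i})|\le\frac Kn\,S(\sigma y_{-i}).\tag{4.1}$$

For example, fix $\alpha\in(0,1)$ and take $K=n^\alpha$. The overcharge is then $O(1/\ln n)$ times $S(\sigma y)$, and no fee exceeds $n^{\alpha-1}S(\sigma y)$.

For a function $G$ of the rates, let
$$(\mathcal TG)(\mathbf x)=\frac1n\sum_iG(\mathbf x^i).$$
The fees $e_i=-G(\mathbf x^i)/n$ give $\Delta=\Pi-\mathcal TG$. Our task is to solve $\mathcal TG\approx\Pi$.

### 4.1 Deconvolution of a Corner

Let $\rho$ be the empirical distribution of $x_1,\dots,x_n$, with mean $\mu=y/n$. Let $X,X'$ be independent with law $\rho$, and put
$$\varphi(\omega)=\mathbb E\,e^{-\mathrm i\omega X},\qquad d(\omega)=1-|\varphi(\omega)|^2=\mathbb E\bigl[1-\cos\omega(X-X')\bigr].$$

**Lemma 4.2.** $\displaystyle\int_{\mathbb R}\ln\frac1{|\varphi(\omega)|}\,\frac{d\omega}{\omega^2}\le\pi\mu.$

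*Proof.* Since $X\ge0$, the entire function $L(\zeta)=\mathbb E\,e^{-\zeta X}$ is bounded by one on $\operatorname{Re}\zeta\ge0$. The Poisson inequality for bounded analytic functions [18, Ch. II] states that, for $\eta>0$,
$$\ln|L(\eta)|\le\frac1\pi\int_{\mathbb R}\frac{\eta\,\ln|L(\mathrm i\omega)|}{\eta^2+\omega^2}\,d\omega.$$
Jensen's inequality gives $\ln L(\eta)\ge-\eta\mu$. Divide by $-\eta$, let $\eta\downarrow0$, and use monotone convergence. □

Let $f(t)=t_+$. Let $\check\rho$ be the law of $-X$, and let $\nu=\delta_0-\rho*\check\rho$. For an integer $k\ge2$, define the Landweber iterate
$$u_{\mathbf x}=\check\rho*\sum_{j=0}^{k-1}\nu^{*j}*f.$$
All the measures here have finite support.

**Lemma 4.3.** *For all $\mathbf x\ge0$ and $t\in\mathbb R$, we have $|u_{\mathbf x}(t)-f(t)|\le k\mu$ and*
$$\Bigl|\frac1n\sum_iu_{\mathbf x^i}(t-x_i)-f(t)\Bigr|\le\mu\Bigl(\frac3{\ln k}+\frac{2k^2}n\Bigr).\tag{4.2}$$

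*Proof.* The variable $X-X'$ is symmetric, so
$$(\nu*f)(t)=-\tfrac12\,\mathbb E\bigl(|X-X'|-|t|\bigr)_+.$$
This function is continuous, has compact support, and has Fourier transform $-d(\omega)/\omega^2$. Write
$$\langle v\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{|v(\omega)|}{\omega^2}\,d\omega.$$
Then $\langle1-\cos a\omega\rangle=|a|/2$, and hence $\langle d\rangle\le\mu$.

For $j\ge1$, the $j$th term of $u_{\mathbf x}$ has transform $-\bar\varphi d^j/\omega^2$. By Fourier inversion it is bounded by $\langle d\rangle\le\mu$. The term $j=0$ differs from $f$ by at most $\mu$. This proves the first claim.

Next, the sum defining $u_{\mathbf x}$ telescopes under convolution with $\rho$:
$$\frac1n\sum_iu_{\mathbf x}(t-x_i)=(\rho*u_{\mathbf x})(t)=f(t)-(\nu^{*k}*f)(t).\tag{4.3}$$
The last term is bounded by $\langle d^k\rangle$. Where $|\varphi|^2\le k^{-1/2}$, we have
$$d^k\le1\le\frac{4\ln(1/|\varphi|)}{\ln k}.$$
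Elsewhere $d^k\le d\,e^{-(k-1)/\sqrt k}\le d/k$, because $\ln k\le(k-1)/\sqrt k$. By Lemma 4.2,
$$\langle d^k\rangle\le\frac{2\mu}{\ln k}+\frac\mu k\le\frac{3\mu}{\ln k}.\tag{4.4}$$

It remains to replace $u_{\mathbf x}$ by $u_{\mathbf x^i}$ in (4.3). Let $\varphi_i,d_i$ correspond to $\mathbf x^i$. Then $|\varphi_i-\varphi|\le2/n$, and
$$d_i-d=\frac2{n^2}\sum_{q\ne i}\Bigl[(1-\cos\omega x_q)-\bigl(1-\cos\omega(x_q-x_i)\bigr)\Bigr].$$
Therefore $\langle d_i-d\rangle\le(2\mu+x_i)/n$. For $j\ge1$,
$$|\bar\varphi_id_i^j-\bar\varphi d^j|\le j|d_i-d|+2d/n.$$
So the $j$th terms of $u_{\mathbf x^i}$ and $u_{\mathbf x}$ differ uniformly by at most $(j(2\mu+x_i)+2\mu)/n$. The terms with $j=0$ differ by at most $x_i/n$. Averaging over $i$ gives
$$\frac1n\sum_i\|u_{\mathbf x^i}-u_{\mathbf x}\|_\infty\le\frac\mu n\sum_{j=0}^{k-1}(3j+2)\le\frac{2k^2\mu}n.$$
Together with (4.3) and (4.4), this proves (4.2). □

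### 4.2 Localization

Let $\Pi_b$ be the function (3.2) for the cost $(y-b)_+$, where $b>0$. By (3.3), $0\le\Pi_b\le b$. Also $\Pi_b=0$ when $y\le b$. The error in Lemma 4.3 is proportional to $y$. To compare it with the surplus, we need an error proportional to $b$ that vanishes when $y$ is well below $b$.

**Lemma 4.4.** *Let $2\le k\le n^{1/4}$ and $\delta=1/(4\sqrt n)$. There are functions $G_b(\mathbf x)$, continuous in $b$, that vanish when $y\le(1-\delta)b$ and satisfy*
$$|G_b|\le6kb,\qquad|\mathcal TG_b-\Pi_b|\le\frac{60\,b}{\ln k}.$$

*Proof.* For moderate loads we use
$$N_b(\mathbf x)=(n-1)u_{\mathbf x}(y-b)-nf(y-b).$$
Lemma 4.3, with $t=y-b$, gives
$$|N_b|\le(k+1)y,\qquad|\mathcal TN_b-\Pi_b|\le y\Bigl(\frac3{\ln k}+\frac{2k^2}n\Bigr).\tag{4.5}$$

For large loads we use $\Pi_b$ itself. We claim that
$$|\mathcal T\Pi_b-\Pi_b|\le4b/n\qquad\text{if }y\ge3b.\tag{4.6}$$
At any vector with load at least $b$, (3.2) reads $\Pi_b=b-\sum_j(b-y_{-j})_+$. Order the rates as $x_1\ge x_2\ge\cdots$. Removing at most two users other than user 1 leaves a load of at least $y/3\ge b$. Hence, for $i\ge3$,
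$$\Pi_b(\mathbf x)-\Pi_b(\mathbf x^i)=(b-y_{-1}+x_i)_+-(b-y_{-1})_+\in[0,x_i].$$
Since $x_i\le y_{-1}/2$, these differences vanish when $y_{-1}\ge2b$. In every case their sum is at most $2b$. Users 1 and 2 contribute at most $b$ each, which proves (4.6).

To join the two regimes, let $\chi$ be the continuous piecewise linear function equal to $0$ on $[0,1-\delta]$, to $1$ on $[1,3]$, and to $0$ on $[4,\infty)$. For $0\le t'\le t$ with $t>0$,
$$|\chi(t)-\chi(t')|\le\frac{4(t-t')}{\delta t}.\tag{4.7}$$
For $t\le4$ this follows from the Lipschitz constant $1/\delta$. For $t>4$ it follows from $\chi(t')\le(4-t')_+\le4(1-t'/t)$.

Set
$$G_b=\chi(y/b)N_b+\bigl(1-\chi(y/b)\bigr)\Pi_b.$$
It vanishes where required, and $|G_b|\le4(k+1)b\le6kb$. With $\chi=\chi(y/b)$ and $\chi_i=\chi(y_{-i}/b)$,
$$\mathcal TG_b-\Pi_b=\chi(\mathcal TN_b-\Pi_b)+(1-\chi)(\mathcal T\Pi_b-\Pi_b)+\frac1n\sum_i(\chi_i-\chi)(N_b-\Pi_b)(\mathbf x^i).$$

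We bound the three terms in absolute value. The first is at most $4b(3/\ln k+2k^2/n)$, by (4.5). The second vanishes for $y\le3b$, and is otherwise at most $4b/n$. In the third, a nonzero summand has $y_{-i}<4b$, so $|N_b-\Pi_b|(\mathbf x^i)\le7kb$. By (4.7), the third term is at most $28kb/(n\delta)$. Since $k^4\le n$, the total is at most
$$b\Bigl(\frac{12}{\ln k}+\frac{117}k\Bigr)\le\frac{60\,b}{\ln k}.\qquad\square$$

### 4.3 Proof of Theorem 4.1

If $\min\{K,n\}<200$, take $e_i=0$ and use (3.3). Otherwise let
$$k=\bigl\lfloor\min\{K/100,\ n^{1/4}\}\bigr\rfloor,\qquad\eta=60/\ln k.$$
Then $k\ge2$, and $\ln k$ is at least an absolute positive multiple of $\Lambda(n,K)$.

Suppose first that $C=\infty$. Put $G=\int G_b\,dF'(b)$. The linear part of $F$ contributes nothing to $\Pi$, so $\Pi=\int\Pi_b\,dF'(b)$. The functions $G_b$, $\mathcal TG_b$ and $\Pi_b$ all vanish when $b\ge y/(1-\delta)$. By (2.1) and Lemma 4.4,
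$$|G|\le6k\,S\Bigl(\frac y{1-\delta}\Bigr),\qquad|\mathcal TG-\Pi|\le\eta\,S\Bigl(\frac y{1-\delta}\Bigr).\tag{4.8}$$
Define
$$e_i(\mathbf x_{-i})=\frac{2\eta\,S(\sigma y_{-i})-G(\mathbf x^i)}n.$$
Note that $(1-\delta)^{-2}\le1+4\delta=\sigma$. The bound on the fees follows from $2\eta+6k\le100k\le K$. Moreover,
$$\Delta=\Pi-\mathcal TG+\frac{2\eta}n\sum_iS(\sigma y_{-i}).$$
At most $1/\delta=4\sqrt n\le n/2$ users have $x_i>\delta y$. Every other user has $\sigma y_{-i}\ge y/(1-\delta)$. The last term is therefore at least $\eta S(y/(1-\delta))$. Now (4.8) gives $0\le\Delta\le3\eta S(\sigma y)$.

If $C<\infty$, let $F_1$ agree with $F$ on $[0,C/\sigma]$ and continue linearly with slope $F'(C/\sigma)$. Its surplus is at most $S$. Use the fees constructed for $F_1$. The remainder $F-F_1$ satisfies A1, so by (3.3) it adds a nonnegative amount to $\Delta$. This amount is zero whenever $\sigma y<C$. □

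## 5 Optimality of the Logarithmic Rate

We now show that one corner in the cost forces the rate in (4.1). The next theorem allows deficits and assumes no regularity of the fees. The value $K=\infty$ means that the fees are unrestricted.

**Theorem 5.1.** *Let $F$ satisfy A1 and be nondifferentiable at a point $b$ with $0<2b<C$. There are $c>0$ and $n_0$, depending only on $F$ and $b$, with the following property. If $n\ge n_0$, $K\in[0,\infty]$, and a Groves tariff has $e_i\le K/n$ on the cube $[0,2b/n]^n$, then*
$$\sup_{\mathbf x\in[0,2b/n]^n}|\Delta(\mathbf x)|\ge\frac c{\Lambda(n,K)}.$$

The packet loss cost $F(y)=(y-1)_+$ has $S\le1$. Hence Theorem 4.1 is optimal up to a constant factor for all large $n$, uniformly in $K$.

*Proof.* Rescale so that $b=1$. Let $\beta>0$ be the jump of $F'$ at $1$, and let $\varepsilon$ be the supremum in the statement. We may assume $\varepsilon\le1$. Below, $B$ denotes constants depending only on $F$.

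*Step 1: random rates and a test function.* Let $m\ge1$ be an integer. Take independent $\xi_i$ such that $m+\xi_i$ is binomial with parameters $2m$ and $1/2$. Put
$$x_i=\frac{m+\xi_i}{nm},\qquad Z=\sum_i\xi_i,\qquad y=1+\frac Z{nm}.$$
Then $\mathbf x$ lies in the cube, and $\mathbb E\,e^{\mathrm i\theta\xi_i}=\cos^{2m}(\theta/2)$. Write $p_j=\Pr(Z=j)$. We have $p_j\le p_0$ and $p_0\ge1/(2nm+1)$. For fixed $j$, $p_j/p_0\to1$ as $nm\to\infty$.

Fix a smooth probability density $w$ supported in $[2\pi/3,4\pi/3]$ and symmetric about $\pi$. For integers $j$ and $r\ge0$, define
$$g_r(j)=\int w(\theta)\cos^{2mr}(\theta/2)\,e^{\mathrm ij\theta}\,d\theta,\qquad g=g_0.$$
Thus $g_r(j)=\mathbb E\,g(j+\xi_1+\dots+\xi_r)$. The sequence $g$ is real, even and rapidly decreasing. On the support of $w$ we have $|\cos(\theta/2)|\le1/2$. This gives
$$|g_r(j)|\le4^{-mr},\qquad|g_1(j)|\le Bm^34^{-m}(1+|j|)^{-3},\tag{5.1}$$
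where the second bound uses three integrations by parts. Abel summation of $\sum_{j\ge1}jz^j=z/(1-z)^2$ gives
$$\sum_{j\ge1}jg(j)=-\int\frac{w(\theta)}{4\sin^2(\theta/2)}\,d\theta\le-\frac14.\tag{5.2}$$

*Step 2: the test function detects the corner.* Let $\tilde F=F-F(1)$. By (3.2),
$$H:=(n-1)\tilde F(y)-\Delta=\sum_ih_i(\mathbf x_{-i}),\qquad h_i=\tilde F(y_{-i})+\frac{F(1)}n-e_i.$$
Since $F$ is Lipschitz on $[0,2]$, dominated convergence gives, as $nm\to\infty$,
$$\frac{nm}{p_0}\,\mathbb E[g(Z)\tilde F(y)]\longrightarrow\sum_jg(j)\bigl(F'(1-)j+\beta j_+\bigr)=\beta\sum_{j\ge1}jg(j).$$
Also $|\mathbb E[g(Z)\Delta]|\le B\varepsilon p_0$. By (5.2), for all $n\ge n_0$ and all $m\ge1$,
$$\frac\beta{8m}\le B\varepsilon+\frac{|\mathbb E[g(Z)H]|}{p_0}.\tag{5.3}$$

*Step 3: the case $K\ge n$.* On the cube, $|H|\le Bn$. Multiply (3.4) by $g(Z)$ and take expectations. In the term indexed by $I$, integrate first over the variables in $I$. This replaces $g$ by $g_{|I|}$. If $4^m\ge n$, then (5.1) gives
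$$|\mathbb E[g(Z)H]|\le Bn\bigl((1+4^{-m})^n-1\bigr)\le Bn^24^{-m}\le Bmn^34^{-m}p_0.\tag{5.4}$$

*Step 4: the case $K<n$.* Let $Z_i=Z-\xi_i$. The variable $\xi_i$ is independent of $\mathbf x_{-i}$, and $\Pr(\xi_i=0)\ge1/(2m+1)$. Hence $\Pr(Z_i=j)\le(2m+1)p_0$. Since $K/n-e_i\ge0$, the same argument gives
$$\sum_i\mathbb E\bigl[(K/n-e_i)\mathbf 1_{Z_i=j}\bigr]\le(2m+1)\,\mathbb E\bigl[(K+\Pi-\Delta)\mathbf 1_{Z=j}\bigr]\le Bm(K+1)p_0.$$
On the event $Z_i=j$ we have $y_{-i}=1+(j-m)/(nm)$, so $|\tilde F(y_{-i})|\le B(1+|j|)/n$. It follows that
$$\sum_i\mathbb E\bigl[|h_i|\mathbf 1_{Z_i=j}\bigr]\le Bm(K+1)(1+|j|)p_0.$$
Now $\mathbb E[g(Z)H]=\sum_i\mathbb E[g_1(Z_i)h_i]$. By (5.1),
$$|\mathbb E[g(Z)H]|\le Bm^4(K+1)4^{-m}p_0.\tag{5.5}$$

*Step 5: choice of $m$.* Put $Q=2+\min\{K,n\}$ and $m=\lceil B_1\ln Q\rceil$, with $B_1\ge1$. By (5.4) or (5.5), the last term of (5.3) is at most $Bm^4Q^34^{-m}$. If $B_1$ is large enough in terms of $F$, this is at most $\beta/(16m)$ for every $Q\ge2$. Then (5.3) gives $\varepsilon\ge c/\ln Q$. □

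## 6 System Problem and the Welfare Kept by the Users

At a maximizer of $W$, the total payoff of the users is
$$-\sum_iJ_i=W^*-\sum_l\Delta_l.$$
The preceding bounds determine how close to $W^*$ this can be made.

**Theorem 6.1.** *(a) Assume A1–A3 on an arbitrary network in which every shared link has at least $n$ users. Let each shared link use the tariff of Theorem 4.1 for its own number of users, and let links with one user charge their cost. Then every link recovers its cost at all feasible rates, and the NE are exactly the maximizers of $W$. At any NE where $S_l(\sigma y_l)\le D\,S_l(y_l)$ on all shared links,*
$$-\sum_iJ_i\ge\Bigl(1-\frac{B_0D}{\Lambda(n,K)}\Bigr)W^*.$$
*In particular, this holds for all utilities if $S_l(2y)\le D\,S_l(y)$ for all $l$ and $y$.*

*(b) There is an absolute $c>0$ such that, for every large $n$, some smooth cost with $S(2y)\le8S(y)$ has the following property. On one link with $n$ users, take any $K\in[0,\infty]$ and any Groves tariff with $\Delta\ge0$ and $e_i\le(K/n)S(\sigma y_{-i})$. Then there are linear utilities and an NE at which*
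$$-\sum_iJ_i\le\Bigl(1-\frac c{\Lambda(n,K)}\Bigr)W^*.$$

*Proof.* (a) The first assertions follow from Theorem 4.1 and Proposition 3.1. At an NE, concavity and the first-order conditions give
$$U_i(x_i)\ge x_iU_i'(x_i)=x_i\sum_{l\in R_i}F_l'(y_l).$$
Summing over $i$ gives $W^*\ge\sum_lS_l(y_l)$. Now sum (4.1) over the shared links.

(b) Let $F_0(y)=y^2+(y-1)_+$, and let
$$F(y)=y^2+\int(y-b)_+\,v(b)\,db,$$
where $v$ is a smooth probability density supported in $[1,1+n^{-2}]$. Then $|F-F_0|\le n^{-2}$ and $y^2\le S(y)\le2y^2$. This gives the doubling condition.

On $[0,2/n]^n$ the fees are at most $32K/n$. Using the same fees with the cost $F_0$ changes the overcharge by at most $2/n$. Theorem 5.1, applied to $F_0$, therefore gives a point $\mathbf x$ of this cube with $\Delta(\mathbf x)\ge c'/\Lambda(n,K)$, where $c'>0$ is absolute. For the utilities $U_i(z)=F'(y)z$, this point is an NE, and $W^*=S(y)\le8$. Take $c=c'/8$. □

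**Remark 6.2.** The logarithmic loss is the cost of *exact* optimality. If the equilibrium may move, the budget can be balanced, in the spirit of [20], by charging $F(y)-F(y_{-i})-\Pi(\mathbf x)/n$. On one link, under A1–A3, an NE then maximizes the concave function $W+\Pi/n$. By (3.3), its welfare is at least $W^*-S(y)/n$, where $y$ is the new equilibrium load. Exact optimality can thus be far more expensive than exact balance.

The same estimates apply to the public project problem [15, 16]. There, $n$ agents have values $x_i\in[0,1]$ for a project of unit cost, and the optimal welfare is $V=\max\{y,1\}$. A Groves mechanism without deficit has efficiency ratio at least $\alpha$ if its functions $h_i$ satisfy
$$0\le\sum_ih_i(\mathbf x_{-i})-(n-1)V\le(1-\alpha)V\qquad\text{on }[0,1]^n.\tag{6.1}$$

**Corollary 6.3.** *The supremum of the ratios $\alpha$ attainable in (6.1) is $1-\Theta(1/\ln n)$ as $n\to\infty$.*

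*Proof.* We have $V=1+F(y)$ with $F(y)=(y-1)_+$. Theorem 4.1 with $K=n$ gives a tariff with $0\le\Delta\le\varepsilon:=B_0/\ln(n+2)$. By (3.2), $\varepsilon-\Delta$ has the form of the middle expression in (6.1). It lies in $[0,\varepsilon V]$, so $\alpha=1-\varepsilon$ is attainable.

Conversely, that middle expression always equals $-\Delta$ for some fees. Since $V\le2$ on $[0,2/n]^n$, Theorem 5.1 with $K=\infty$ gives $2(1-\alpha)\ge c/\ln(n+2)$. □

## 7 A Pricing Scheme for Ad Hoc Wireless Networks

### 7.1 The Cost Function and the Tariff

For ad hoc networks, Ref. [1] proposes the link price $\kappa/(C-y)$. After subtracting a constant and rescaling, this becomes
$$F(y)=\frac y{1-y},\qquad S(y)=\frac{y^2}{(1-y)^2},\qquad0\le y<1.\tag{7.1}$$
The tariff $P_i=F(y)$ has $\Delta/S=(n-1)(1-y)/y$. With linear utilities, the users' total payoff is then negative at every equilibrium load in $(0,1-1/n)$.

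Theorem 4.1 says nothing about loads very close to capacity. The next result covers all loads and gives the optimal order. Unlike the residual rule of [8], its tariff comes with no guarantee on the entry fees.

**Theorem 7.1.** *For the cost (7.1) and every $n\ge2$, there is a Groves tariff with continuous fees such that*
$$0\le\Delta(\mathbf x)\le\frac{S(y)}{n-1}\qquad\text{for all }y<1.$$
*Conversely, there is an absolute $c>0$ such that, for large $n$, any Groves tariff with Borel measurable fees and $|\Delta|\le\varepsilon S(y)$ on $\{y<1\}$ has $\varepsilon\ge c/n$.*

By the proof of Theorem 6.1(a), users keep at least $(1-1/(n-1))W^*$ on any network of such links with at least $n$ users on each shared link.

*Proof of the upper bound.* Let $T_d$ be the Chebyshev polynomial of degree $d=n-1$. Since $T_d(1)=1$ and $T_d'(1)=d^2$,
$$\frac{1-T_d(2y-1)}{2d^2}=(1-y)R(y)$$
for a polynomial $R$ of degree $d-1$ with $R(1)=1$. Hence $Q(y)=(y-y^2R(y))/(1-y)$ is a polynomial of degree at most $n-1$.

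As in [8], every monomial of $Q(x_1+\dots+x_n)$ omits some variable. We can therefore write $Q(y)=\sum_iq_i(\mathbf x_{-i})$ with polynomials $q_i$. The fees $e_i=F(y_{-i})-(n-1)q_i$ give
$$\Delta=(n-1)(F-Q)=\frac{1-T_d(2y-1)}{2(n-1)}\,S(y).$$
The claim follows from $|T_d|\le1$ on $[-1,1]$. □

### 7.2 Optimality of the Tariff

*Proof of the lower bound.* We use (3.4) again, now with a test function that vanishes beyond capacity. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

*Step 1: random rates.* Let the $x_i$ be independent gamma variables of shape $2$ and rate $2n$. Their Laplace transform is $L(\zeta)=(1+\zeta/2n)^{-2}$. Let $p_r$ be the density of a sum of $r$ of them. Stirling's formula gives $\|p_r\|_\infty\lesssim n/\sqrt r$ and $p_n(1)\gtrsim\sqrt n$. Since $(n-r)(r+1)\ge n$ for $0\le r<n$,
$$\|p_{n-r}\|_\infty\lesssim2^r\sqrt n\qquad(0\le r<n).\tag{7.2}$$

*Step 2: the test function.* Let $g$ vanish on $(-\infty,0]$ and have Laplace transform
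$$\hat g(\zeta)=\Bigl(\frac\zeta{\zeta+3n}\Bigr)^{2n}\Bigl(1+\frac\zeta{n^2}\Bigr)^{-4}.$$
This rational function has its poles in the left half-plane and decays like $|\zeta|^{-4}$. So $g$ is $C^2$ on $\mathbb R$ and decays exponentially. Put $g_r(s)=\mathbb E\,g(s-x_1-\dots-x_r)$. It also vanishes for $s\le0$, and its transform is $\hat gL^r$. Fourier inversion and Taylor's formula at zero give
$$|g_r(s)|\le\min\Bigl\{\int|\hat gL^r|(\mathrm i\omega)\,d\omega,\ \ s^2\!\int\omega^2|\hat gL^r|(\mathrm i\omega)\,d\omega\Bigr\}.\tag{7.3}$$
On the imaginary axis,
$$|\hat g|=(1+9n^2/\omega^2)^{-n}(1+\omega^2/n^4)^{-2},\qquad2|L|\le8n^2/\omega^2.$$
Thus (7.3) and Plancherel's theorem give
$$|g(s)|\lesssim\min\{n^2,n^6s^2\},\qquad\|g\|_2\lesssim n.\tag{7.4}$$
Using $(1+a)^n-1\le(1+a)^n\min\{1,na\}$ for $a\ge0$, we also get
$$|\hat g|\bigl((1+2|L|)^n-1\bigr)\le(1+\omega^2/n^4)^{-2}\min\{1,8n^3/\omega^2\}.$$
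By (7.3),
$$\Gamma(s):=\sum_{r=1}^n\binom nr2^r|g_r(s)|\lesssim\min\{n^{3/2},n^5s^2\}.\tag{7.5}$$

*Step 3: upper estimates.* Let $H=(n-1)F(y)-\Delta$ on $\{y<1\}$. Extend $H$, $F$ and $\Delta$ by zero to $y\ge1$. With $s=1-y>0$, we have $|H|\le n/s+\varepsilon/s^2$. Also $H(\mathbf 0)=0$, since $S(0)=0$.

Multiply (3.4) by $g(1-y)$, which vanishes for $y\ge1$. By (7.4), each resulting term is bounded. Take expectations, integrating first over the coordinates in $I$. The term with $|I|=n$ is zero. By (7.2) and (7.5),
$$|\mathbb E[g(1-y)H]|\lesssim\sqrt n\int_0^1\Gamma(s)\Bigl(\frac ns+\frac\varepsilon{s^2}\Bigr)ds\lesssim n^3\ln n+\varepsilon n^{15/4}.\tag{7.6}$$
By (7.4),
$$|\mathbb E[g(1-y)\Delta]|\lesssim\varepsilon\sqrt n\int_0^\infty\frac{|g(s)|}{s^2}\,ds\lesssim\varepsilon n^{9/2}.\tag{7.7}$$

*Step 4: the main term.* The function $q(y)=yp_n(y)$, extended by zero to $y<0$, is the gamma density of shape $2n+1$ and rate $2n$. Hence $\|q\|_\infty\lesssim\sqrt n$, and
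$$\|q'\|_\infty\le\int|\omega|\,(1+\omega^2/4n^2)^{-(2n+1)/2}\,d\omega\lesssim n.$$
It follows that $|q(1-s)-q(1)|/s\lesssim\min\{n,\sqrt n/s\}$, which has $L^2(0,\infty)$ norm $O(n^{3/4})$. By the Cauchy–Schwarz inequality and (7.4),
$$\mathbb E[g(1-y)F(y)]=\int_0^\infty\frac{g(s)q(1-s)}s\,ds=q(1)\int_0^\infty\frac{g(s)}s\,ds+O(n^{7/4}).$$
Fubini's theorem gives
$$\int_0^\infty\frac{g(s)}s\,ds=\int_0^\infty\hat g(t)\,dt\ge n^2\int_0^\infty e^{-6/t}(1+t)^{-4}\,dt\gtrsim n^2.$$
Since $q(1)\gtrsim\sqrt n$, we obtain $(n-1)\mathbb E[g(1-y)F(y)]\gtrsim n^{7/2}$ for large $n$.

Finally, $(n-1)F=H+\Delta$. By (7.6) and (7.7),
$$n^{7/2}\lesssim n^3\ln n+\varepsilon n^{9/2}.$$
Hence $\varepsilon\gtrsim1/n$ for large $n$. □

## 8 Conclusion

The optimal equilibrium of [1] does not require collecting each link's cost many times. Charges computed from the rates at one link can return all but an $O(1/\ln n)$ part of its surplus, measured at a slightly enlarged load, for every convex cost. The users' algorithm is unaffected. In the worst case, no link tariff with an exactly optimal equilibrium does better, and a vanishing overcharge requires positive entry fees. For the M/M/1 cost with unrestricted measurable fees, the optimal order is $1/n$.

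We have not determined the sharp constant in the logarithmic rate, or the least enlargement of the load for which Theorem 4.1 remains true. The best overcharge for the M/M/1 cost under a limit on the fees is also left open.
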